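# Unseen Cases without Independence: A Kraft Inequality for Reversible Markov Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Roos, Grünwald, Myllymäki and Tirri bounded the gap between off-training-set error and standard generalization error by a function of the number $r$ of repeated inputs among $n$ independent cases. We determine how good such a bound can be when the inputs only form a stationary reversible Markov chain, with no condition on mixing. The test input is an independent draw from the stationary distribution. For small $\delta$, and up to a constant factor in $B$, a non-decreasing function $B(r)$ bounds the gap with confidence $1-\delta$ if and only if $\sum_{r:B(r)<1}1/(nB(r))\le\delta$. Hence the gap is $O((r+1)\log n/(n\delta))$. The logarithm is necessary: every bound of order $r/n+1/\sqrt n$, an order that suffices for independent data, fails with probability tending to one on suitable chains. If the mixing time is at most $\tau$, for large $\tau\le n$, the best coefficient of $(r+1)/n$ at fixed confidence is $\Theta(\log\tau)$. Without reversibility it is $\Theta(\tau)$.

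## 1 Introduction

Off-training-set error measures a classifier only on inputs absent from its training sample [2]. Roos et al. [1] showed that it is close to the standard generalization error when the sample has few duplicates. For $r$ repetitions among $n$ independent cases and fixed confidence, their bound on the gap has order $\sqrt{(1+r\log n)/n}$, and they conjectured that $r/n+1/\sqrt n$ is attainable.

One can try to improve both the rate and the hypothesis of independence. Informally, a source that lingers near its past produces more duplicates and covers less ground, so dependence should make the bound safer. We show that for reversible Markov chains this intuition is correct up to a logarithmic factor, and we construct chains on which that factor is lost.

**Our Contribution** Let the inputs form a stationary reversible Markov chain, and let the test input be drawn independently from its stationary distribution. We prove that a non-decreasing bound $B(r)$ fails with probability at most $7\sum_{r:B(r)<1}1/(nB(r))$ (Thm. 1). Conversely, for every such $B$ we construct a chain whose failure probability is bounded below in terms of essentially the same sum (Thm. 2). For small $\delta$, this identifies all valid non-decreasing bounds up to a constant factor (Corollary 1). We also find the optimal dependence of linear bounds on the mixing time, at fixed confidence (Thm. 3).

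**Properties of Our Bounds** The upper bound of Thm. 1 holds for every sample size and for all hypotheses simultaneously. It involves no mixing time, spectral gap or alphabet size, and the chain may even be reducible or periodic. The lower bounds concern the true gap. They therefore restrict every method of bounding it, including methods that use more of the sample than $r$.

**Relevance** Metropolis–Hastings simulation and random-walk crawls of undirected networks produce reversible samples, usually with unknown mixing times. The guarantees we know for the missing mass of general Markov samples deteriorate as the chain slows down [6]–[8]. The one-sided guarantee needed for off-training-set error turns out to survive arbitrarily slow mixing.

Sec. 2 sets up the problem. Sec. 3 presents the results and compares them with earlier work, and Sec. 4 discusses their scope. The longer proofs are collected in Appendix A.

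## 2 Preliminaries and Notation

Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, and let $\pi$ be a probability measure such that $\pi(dx)P(x,dy)$ is symmetric. We call the chain $X_1,X_2,\dots$ with kernel $P$ and $X_1\sim\pi$ a *reversible source*. Independent sampling is the case $P(x,\cdot)=\pi$.

The sample $D$ consists of $X_1,\dots,X_n$, where $n\ge2$, with arbitrary labels from a set of at least two elements. We write $\mathcal X_D=\{X_1,\dots,X_n\}$, and $R=n-|\mathcal X_D|$ for the number of repetitions. The test case $(X,Y)$ is independent of $D$, with $X\sim\pi$. Logarithms are natural and $0^0=1$.

**Definition 1 (errors and coverage).** *As in [1], let*
$$\mathcal E_{\rm iid}(h)=\Pr[Y\ne h(X)],\qquad \mathcal E_{\rm ots}(h,D)=\Pr[Y\ne h(X)\mid X\notin\mathcal X_D].$$
*The* sample coverage *is $p(\mathcal X_D)=\pi(\mathcal X_D)$, and the* missing mass *is $1-p(\mathcal X_D)$.*

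If $p(\mathcal X_D)=1$, then $\mathcal E_{\rm ots}$ is undefined and we regard statements about it as true. The inequality below is Lemma 1.a of [1].

**Lemma 1.** *If $p(\mathcal X_D)<1$, then $|\mathcal E_{\rm ots}(h,D)-\mathcal E_{\rm iid}(h)|\le p(\mathcal X_D)$ for all $h$. If the label is constant, some $h$ attains equality.*

*Proof.* The error $\mathcal E_{\rm iid}$ is a weighted average of the error on $\mathcal X_D$, with weight $p(\mathcal X_D)$, and of $\mathcal E_{\rm ots}$. Both lie in $[0,1]$. For equality, let $h$ be correct exactly on $\mathcal X_D$. □

So it is enough to study the coverage.

**Definition 2.** *A* bound *is a non-decreasing function $B:\{0,\dots,n-1\}\to(0,\infty)$. Its* failure probability *and its* Kraft sums *are*
$$F(B)=\sup\Pr[p(\mathcal X_D)>B(R)],\qquad K_\beta(B)=\sum_{r:\,B(r)<\beta}\frac1{nB(r)},$$
*where the supremum is over all reversible sources. We write $K=K_1$.*

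## 3 Off-training-set Error Bounds and Their Limits

An *atom* is a point of positive $\pi$-mass. Let $S_t$ be the set of atoms among $X_1,\dots,X_t$, with $S_0=\emptyset$. Let $R_t$ count the indices $i\le t$ with $X_i\in S_{i-1}$. Then $\pi(S_n)=p(\mathcal X_D)$, and $R_t\le R$ for $t\le n$.

**Lemma 2.** *For every reversible source and every $0\le z<1$,*
$$\sum_{t=1}^\infty \mathbb E\big[\pi(S_t)\,z^{R_t}\big]\le\frac{e^{1-z}}{1-z}.\tag{1}$$

Under independent sampling, $(1-z)\mathbb E[\pi(S_t)z^{R_t}]=\mathbb Ez^{R_t}-\mathbb Ez^{R_{t+1}}$, so the sum telescopes and is at most $1/(1-z)$. In a Markov chain, the chance of a repetition at the next step can be far below $\pi(S_t)$. The proof in Appendix A gets around this with a martingale built from determinants.

**Theorem 1 (upper bound).** *Every bound satisfies $F(B)\le7K(B)$.*

*Proof.* Let $S'_t$ be the set of atoms among the last $t$ inputs. Then $p(\mathcal X_D)\le\pi(S_t)+\pi(S'_{n-t})$ for $t=0,\dots,n$. Reversing the sample changes neither its law nor $R$. Summing over $t$ and applying (1) gives
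$$(n+1)\,\mathbb E\big[p(\mathcal X_D)z^R\big]\le2\sum_{t=1}^n\mathbb E\big[\pi(S_t)z^{R_t}\big]\le\frac{2e^{1-z}}{1-z}.$$
Taking $z=r/(r+1)$, we obtain
$$\mathbb E[p(\mathcal X_D);\,R\le r]\le\frac{2\gamma_r(r+1)}{n+1}\le\frac{7(r+1)}n,\qquad \gamma_r=e^{1/(r+1)}z^{-r}.\tag{2}$$
Here $\gamma_0=e$, $\gamma_1<3.3$, $\gamma_2<3.2$, and $\gamma_r\le e^{5/4}<3.5$ for $r\ge3$.

Put $f(r)=1/B(r)$ if $B(r)<1$ and $f(r)=0$ otherwise, with $f(n)=0$. This function is non-increasing, and $p(\mathcal X_D)f(R)>1$ whenever the bound fails. By Markov's inequality and (2), the probability of failure is at most
$$\sum_{r=0}^{n-1}\big(f(r)-f(r+1)\big)\,\mathbb E[p(\mathcal X_D);\,R\le r]\le\frac7n\sum_{r=0}^{n-1}f(r)=7K(B).\qquad\square$$

The sum over $r$ might look like an artifact of the proof. The next theorem shows that it cannot be avoided.

**Theorem 2 (lower bound).**

*a) There is an absolute constant $c>0$ such that every bound satisfies $F(B)\ge c\min\{1,K_{1/48}(B)\}$.*

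*b) For every $\varepsilon\in(0,1)$ there is a $C$, independent of $n$, such that $K(B)\ge C$ implies $F(B)\ge1-\varepsilon$.*

*In both parts, the stated probability is reached by a source for which always $p(\mathcal X_D)<1$.*

The proof is in Appendix A. Its main example spends most of its time drawing fresh points from an interval. Occasionally it walks up and down a ladder of atoms whose masses grow geometrically. The highest rung reached supplies at least half of the coverage. But the walk turned back at that rung, and so visited it much less often than its mass suggests. Different highest rungs are disjoint events that defeat $B$ at different values of $r$, so their probabilities add.

Call $B$ *$\delta$-valid* if, for every reversible source and every distribution of the labels,
$$\Pr\big[\forall h\ \ |\mathcal E_{\rm ots}(h,D)-\mathcal E_{\rm iid}(h)|\le B(R)\big]\ge1-\delta.$$

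**Corollary 1 (main result: a Kraft inequality).** *Let $\kappa=\max\{48,1/c\}$, with $c$ as in Thm. 2.*

*a) If $K(B)\le\delta$, then $7B$ is $\delta$-valid.*

*b) If $\delta<c$ and $B$ is $\delta$-valid, then $K(\kappa B)\le\delta$.*

*Proof.* Part a) follows from Lemma 1, Thm. 1 and $7K(7B)\le K(B)$. For b), the equality case of Lemma 1 and Thm. 2.a give $K_{1/48}(B)\le\delta/c$. Finally, $K(\kappa B)\le K_{1/48}(B)/\kappa$. □

Table 1 applies Thms. 1 and 2 to four bounds. Each sum is estimated by the corresponding integral. In the last row, the terms with $r\ge1$ have order $(nr\log n)^{-1/2}$ and run up to $r=\Theta(n/\log n)$, in both $K$ and $K_{1/48}$.

Table 1: Worst-case failure probability over reversible sources, for fixed $\delta$ and $A$. The first row holds for all $n$, the others as $n\to\infty$.

| $B(r)$ | $K(B)$ | $F(B)$ |
|---|---|---|
| $7(r+1)(1+\log n)/(n\delta)$ | $\le\delta/7$ | $\le\delta$ |
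| $A_n(r+1)/n$, with $A_n=o(\log n)$ | $\to\infty$ | $\to1$ |
| $A(r/n+1/\sqrt n)$, the order conjectured in [1] | $\sim(\log n)/(2A)$ | $\to1$ |
| $3\sqrt{(\log(4/\delta)+2r\log n)/(2n)}$, Thm. 2 of [1] | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ |

Next we ask how much an assumption on mixing helps. Let $d(t)=\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}$. For an integer $\tau$, a chain *mixes in time $\tau$* if $d(\tau)\le1/4$.

**Theorem 3 (dependence on the mixing time).** *Fix $\delta\in(0,1)$. Let $A_{\rm rev}$ be the infimum of all $A$ such that*
$$\Pr[p(\mathcal X_D)>A(R+1)/n]\le\delta$$
*for every reversible source that mixes in time $\tau$. Define $A_{\rm all}$ in the same way for all stationary Markov chains that mix in time $\tau$. Then, for $\tau_0\le\tau\le n$,*
$$A_{\rm rev}=\Theta(\log\tau),\qquad A_{\rm all}=\Theta(\tau),$$
*where $\tau_0$ and the implied constants depend only on $\delta$.*

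This proof is also in Appendix A. We now compare these results with earlier work.

For independent samples, the Good–Turing estimate of the coverage [3, 4] is at most $2R/n$ and has mean squared error $O(1/n)$ [5]. At fixed confidence this gives the order conjectured in [1]. Our example leaves that statement intact and shows that it does not extend to reversible sources.

For Markov samples, concentration of the missing mass was studied in [6]. Pananjady et al. [7] estimate it with mean squared error $O(\tau/n)$ up to a logarithm, which Skorski [8] removed. The resulting coverage bound has order $r/n+\sqrt{\tau/n}$. For bounded $r$ and fixed confidence, Thm. 1 gives order $1/n$ whatever $\tau$ is. The closest mixing-free statement we know is Lemma 1 of [8], which bounds the expected mass of a single state that is visited at a given time and not again. Our Lemma 2 controls the whole visited set, and for this it uses reversibility. Birthday theorems for Markov chains and non-backtracking walks [9]–[11] bound the time of the first repetition in terms of the number of states, rather than the coverage in terms of $r$.

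The determinants in our proof come from the theory of loop-erased walks and loop measures [12, 13]. For $z=0$, the martingale is a form of Lawler's formula for the law of a loop-erased walk. We extend it to paths with repetitions and combine it with an eigenvalue estimate.

## 4 Discussion – Implications of Our Results

For reversible data, designing a bound resembles designing a code. Every positive non-increasing probability mass function $\mu$ gives a $\delta$-valid bound $7/(n\delta\mu(r))$. By Corollary 1, for small $\delta$ no valid bound improves on this family by more than a constant factor. A sharper guarantee for some values of $r$ must therefore be paid for at others. The factor $1/\delta$ cannot be replaced by $\log(1/\delta)$, even at $r=0$.

As an illustration, suppose we decide in advance to certify only samples without repetitions. Then (2) gives the bound $2e/((n+1)\delta)$. For $n=5000$ and $\delta=0.05$ this is $0.022$, compared with $0.035$ in Table 1 of [1], where independence is assumed.

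Neither reversibility nor the Markov property of the inputs can simply be dropped. Deterministic rotation of an $n$-cycle has $R=0$ and coverage one. For the Markov property, take a chain with two closed classes of mass $1/2$. The first is a single point $x$. On the second, the chain draws independently from a law whose only atom, $y$, has probability $1/n$. If a feature map merges $x$ and $y$, then with probability at least $1/(2e)$ the observed sample has $R=0$ and coverage above $1/2$.

Two limitations remain. Our constants are not sharp, and the proof gives only $c\approx10^{-5}$. Also, relating $\mathcal E_{\rm iid}$ to the empirical error still requires a generalization bound suited to dependent data. What needs no mixing assumption is the further step from $\mathcal E_{\rm iid}$ to unseen cases.

## A Postponed Proofs

We begin with three propositions. The first two supply the examples for Thm. 2, and the third is needed for Thm. 3.

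**Proposition 1.** *Let $B$ be a bound and $k_0=1/(nB(0))$.*

*a) If $B(0)\le1/4$, then $F(B)\ge\min\{1,k_0\}/(8e)$.*

*b) If $k_0\ge1$, then $F(B)\ge1-1/k_0$.*

*Proof.* a) Let $b=\max\{2B(0),1/n\}\le1/2$. Take the stationary two-state chain that moves from $0$ to $1$ with probability $1/n$, and back with probability $(1-b)/(nb)$. State $1$ has mass $b>B(0)$. Replace each visit to $0$ by a fresh uniform point of $(-1,0)$. The result is a reversible source. For each $t$, the probability that state $1$ occurs at time $t$ and nowhere else in the sample is at least
$$\frac{(1-b)^2}{n^2b}\Big(1-\frac1n\Big)^{n-1}\ge\frac1{4en^2b}.$$
These $n$ events are disjoint, and each gives $R=0$ and coverage $b$. Their total probability is at least $1/(4enb)\ge\min\{1,k_0\}/(8e)$.

b) Sample independently and uniformly from $m=\lceil n/B(0)\rceil-1$ points. Then $m>n$ and $n/(2B(0))\le m<n/B(0)$. A repetition has probability at most $n^2/(2m)\le1/k_0$. Without one, the coverage is $n/m>B(0)$. □

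**Proposition 2 (the ladder).** *Let $a\ge1$ and $\eta>0$ satisfy $(2a+4)\eta\le1/2$. Let $m_1,\dots,m_J$ be reals and $n_1,\dots,n_J$ integers, put $N_j=n_1+\dots+n_j$, and suppose that*
$$m_1\ge\frac{2a}n,\qquad m_{j+1}\ge2m_j,\qquad m_J\le\frac\eta2,\qquad n_j\ge\frac4\eta,\qquad N_J\le\eta n.$$
*Put $w=\frac{\eta}{2n}\sum_j n_j/m_j$. Then there is a reversible source for which the event*
$$\{\,p(\mathcal X_D)=m_j\text{ and }R<N_j\text{ for some }1\le j\le J\,\}$$
*has probability at least $1-(2a+4)\eta-e^{-a}-1/w$. If $a=1$, its probability is also at least $w/(2e(1+w))$.*

*Proof. The chain.* Put $m_0=0$ and $m_{J+1}=2m_J$. Give the states $0,1,\dots,J+1$ the masses $b_0=1-m_{J+1}\ge1-\eta$ and $b_j=m_j-m_{j-1}$. Give the edge $\{j,j+1\}$ the resistance
$$\rho_0=\frac n{ab_0},\qquad \rho_j=\frac{\eta n_j}{m_j}\quad(1\le j\le J).$$
From state $i$, the chain crosses an incident edge of resistance $\rho$ with probability $1/(b_i\rho)$, and otherwise stays put.

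These probabilities are legitimate. At state $0$ the probability of moving is $a/n\le1/2$. At the other states, use $1/\rho_0\le m_1/2$, $1/\rho_j\le m_j/4$, $b_1=m_1$ and $b_j\ge m_j/2$. The chain is reversible with respect to $(b_j)$. As before, replace each visit to $0$ by a fresh uniform point of $(-1,0)$. Almost surely, only the states $1,\dots,J+1$ then contribute to coverage or repetitions.

*One cycle.* Condition on starting at $0$. Cut the path into independent, identically distributed cycles, each running from a visit to $0$ until just before the next. Let $H_k$ be the highest state of cycle $k$, and $V_k$ its number of visits to nonzero states.

We use the following standard fact [14, Ch. 9]. Started at $i$, the chain hits a set before returning to $i$ with probability $1/(b_i\mathcal R)$, where $\mathcal R$ is the effective resistance between $i$ and the set. With $W_j=\rho_0+\dots+\rho_j$, this gives
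$$q_j:=\Pr[H_1>j]=\frac1{b_0W_j},\qquad nq_0=a,\qquad \frac1{nq_J}=\frac1a+2b_0w\ge\frac1a+w.$$
For $1\le i\le j\le J$, the expected number of visits to $i$, starting at $i$ and stopping at $\{0,j+1\}$, is
$$g_j(i)=b_i\frac{W_{i-1}(W_j-W_{i-1})}{W_j}\le b_i(W_j-W_{i-1}).$$
Exchanging the order of summation shows that
$$\sum_{i=1}^jb_i(W_j-W_{i-1})=\sum_{l=1}^j\rho_lm_l=\eta N_j.\tag{3}$$
We claim that
$$\mathbb E[V_1;H_1\le j]\le\eta N_jq_j,\qquad \mathbb E[V_1\mid H_1=j]\le2\eta N_j.\tag{4}$$

For the first inequality, a cycle stopped on reaching $j+1$ visits $i$ on average $q_{i-1}g_j(i)=q_jb_i(W_j-W_{i-1})$ times. Now sum over $i$ using (3).

For the second, split the cycle at its first visit to $j$. The first piece is a chain stopped at $\{0,j\}$ and the second a chain stopped at $\{0,j+1\}$, each conditioned on its exit point. Given that a stopped chain visits $i$, its number of visits to $i$ is independent of its exit point, by the strong Markov property. So each piece visits $i$ at most $g_j(i)$ times on average, and (3) applies again.

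*Many cycles.* Let $H=\max_{k\le n}H_k$, $V=\sum_{k\le n}V_k$ and $E=\{1\le H\le J\}$. Let $H'=\max_{2\le k\le n}H_k$. Separating the cases $H_1>H'$ and $H_1\le H'$, and using (4) and $q_j\le q_0$, we get
$$\mathbb E[V/N_H;E]=n\,\mathbb E[V_1/N_H;E]\le2\eta n\Pr[E,\,H_1>H']+\eta a\Pr[1\le H'\le J].$$
At most one cycle is strictly highest, so $n\Pr[E,H_1>H']\le\Pr[E]$. Also $\Pr[1\le H'\le J]\le2\Pr[E]$, because $\Pr[H_1=0]\ge1/2$. By Markov's inequality,
$$\Pr[V>N_H\mid E]\le(2a+2)\eta.$$
By symmetry, given $E$, the probability that none of the first $n-\lfloor\eta n\rfloor$ cycles reaches $H$ is at most $\eta$.

Suppose that $E$ occurs and neither of these exceptions does. Since $V\le N_H\le\eta n$, the first $n-\lfloor\eta n\rfloor$ cycles lie within the sample. The sample in turn lies within the first $n$ cycles. Its atoms are therefore exactly $1,\dots,H$, so $p(\mathcal X_D)=m_H$ and $R<V\le N_H$.

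Allowing for the start at $0$, the required event has probability at least $(1-(2a+4)\eta)\Pr[E]$. Finally,
$$\Pr[E]=(1-q_J)^n-(1-q_0)^n\ge1-1/w-e^{-a}.$$
If $a=1$, we also have $\Pr[E]\ge n(q_0-q_J)(1-1/n)^{n-1}\ge w/(e(1+w))$. □

**Proposition 3.** *For every stationary Markov chain that mixes in time $\tau$, and every $C\ge32$,*
$$\Pr\big[np(\mathcal X_D)>\max\{32R,C\tau\}\big]\le512/C+2^{2-C/8}.$$

*Proof.* We may assume $n>C\tau$, since otherwise the event is empty. Put $\ell=\lfloor n/4\rfloor\ge n/8$, and recall that $d(t)\le2^{-\lfloor t/\tau\rfloor}$ [14, Ch. 4]. Let $S$ be the set of the first $\lceil n/2\rceil$ inputs, and let $Z\le R$ count how many of the last $\ell$ inputs fall in $S$. If the event occurs and $\pi(S)\ge p(\mathcal X_D)/2$, then
$$\ell\pi(S)>\max\{2Z,C\tau/16\}.\tag{5}$$
The joint law of the two blocks is within total variation $d(\ell)\le2^{1-C/8}$ of the product of their laws. Under the product law and given $S$, the count $Z$ has mean $\ell\pi(S)$ and variance at most
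$$2\ell\pi(S)\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=4\tau\ell\pi(S).$$
By Chebyshev's inequality, (5) has probability at most $256/C+2^{1-C/8}$.

If instead $\pi(S)<p(\mathcal X_D)/2$, the last $\lceil n/2\rceil$ inputs supply at least half of the coverage. The same argument applies to them and the first $\ell$ inputs. □

*Proof of Lemma 2.* Fix $\theta\in(0,1)$, and consider an auxiliary copy of the chain that is killed with probability $1-\theta$ before each transition. For a finite set $S$ of atoms and $x,y\in S$, let $Q_S(x,y)$ be the probability that this copy, started at $x$, visits $S$ again and first does so at $y$. The row sums of $Q_S$ are at most $\theta$. Counting visits to $S$ shows that $G_S:=(I-Q_S)^{-1}$ is the restriction to $S\times S$ of
$$G(x,y)=\sum_{j\ge0}\theta^jP^j(x,\{y\}).$$
Define
$$\Phi(S)=\det\big(zI+(1-z)G_S\big),\qquad\Phi(\emptyset)=1.$$
For $x\in\mathcal X$, let $u_S(x)=\mathbb E z^N$, where $N$ counts the visits to $S$ by the killed chain started at $x$, excluding the starting time.

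*Step 1: the determinant dominates the mass.* We show that $\Phi(S)>0$ and
$$(1-\theta)\Phi(S)\ge(1-z)e^{-(1-z)}\pi(S).\tag{6}$$
Assume $S\neq\emptyset$. By reversibility, $G_S$ is self-adjoint on $\ell^2(S,\pi)$. Hence $Q_S$ has real eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ in $[-\theta,\theta]$, and
$$\Phi(S)=\prod_i\frac{1-z\lambda_i}{1-\lambda_i}>0.$$
The operator $G=(I-\theta P)^{-1}$ is self-adjoint and positive on $L^2(\pi)$, and it multiplies constants by $1/(1-\theta)$. Split the indicator $\mathbf 1_S$ into a constant and a part orthogonal to the constants. This gives
$$\frac1{1-\lambda_1}\ge\frac{\langle\mathbf 1_S,G\mathbf 1_S\rangle_\pi}{\pi(S)}\ge\frac{\pi(S)}{1-\theta}.$$
The first factor of $\Phi(S)$ equals $z+(1-z)/(1-\lambda_1)$, so it is at least $(1-z)\pi(S)/(1-\theta)$. For the other factors we use, for $|\lambda|<1$,
$$\log\frac{1-z\lambda}{1-\lambda}=\int_z^1\Big(\lambda+\frac{s\lambda^2}{1-s\lambda}\Big)ds\ge(1-z)\lambda.$$
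The entries of $Q_S$ are nonnegative, so $\sum_{i\ge2}\lambda_i=\operatorname{tr}Q_S-\lambda_1\ge-1$. The product of the other factors is thus at least $e^{-(1-z)}$, which proves (6).

*Step 2: discovering an atom.* Let $x\notin S$ be an atom and $T=S\cup\{x\}$. We show that
$$\Phi(T)u_T(x)=\Phi(S)u_S(x).\tag{7}$$
Give the points of $S$ weight $z$, give $x$ weight $\omega\in[0,1]$, and let $\Omega$ be the diagonal matrix of these weights. For $y\in T$, let $v(y)$ be the expected product of the weights of all later visits to $T$ by the killed chain started at $y$. Conditioning on the first such visit gives
$$(I-Q_T\Omega)v=(I-Q_T)\mathbf 1.$$
The parameter $\omega$ appears only in column $x$ of the matrix on the left. By Cramer's rule, $v(x)\det(I-Q_T\Omega)$ does not depend on $\omega$. Multiplying by $\det G_T$ and using $G_TQ_T=G_T-I$, we see that
$$v(x)\det\big(\Omega+G_T(I-\Omega)\big)$$
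does not depend on $\omega$ either. At $\omega=z$ it equals $u_T(x)\Phi(T)$. At $\omega=1$, column $x$ of the matrix is that of the identity, so it equals $u_S(x)\Phi(S)$. This proves (7).

*Step 3: the martingale.* Along the original chain, define
$$M_t=z^{R_t}\Phi(S_t)u_{S_t}(X_t)\ge0.$$
We have $M_1=1$, by (7) with $S=\emptyset$ if $X_1$ is an atom, and trivially otherwise. Moreover,
$$M_{t+1}=z^{R_t}\Phi(S_t)\,z^{\mathbb I\{X_{t+1}\in S_t\}}u_{S_t}(X_{t+1}).$$
This is immediate if $X_{t+1}$ lies in $S_t$ or is not an atom, and follows from (7) if it is a new atom. The first step of the killed chain gives
$$u_S(x)=1-\theta+\theta\int z^{\mathbb I\{y\in S\}}u_S(y)\,P(x,dy).$$
Combining the last two displays,
$$M_t=(1-\theta)z^{R_t}\Phi(S_t)+\theta\,\mathbb E[M_{t+1}\mid X_1,\dots,X_t].$$
Take expectations, iterate from $M_1=1$, drop the nonnegative remainder and apply (6):
$$1\ge\sum_{t\ge1}\theta^{t-1}(1-\theta)\,\mathbb E[z^{R_t}\Phi(S_t)]\ge(1-z)e^{-(1-z)}\sum_{t\ge1}\theta^{t-1}\,\mathbb E[\pi(S_t)z^{R_t}].$$
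Letting $\theta\uparrow1$ yields (1) by monotone convergence. □

*Proof of Thm. 2.* We first fit a ladder to a given bound. Let $a,\eta$ be as in Proposition 2, and suppose that $B(0)\ge a/n$. Write $k_0=1/(nB(0))$ and $L=K_{\eta/4}(B)$. Divide the initial segment
$$U=\{r<\lfloor\eta n\rfloor:\ B(r)<\eta/4\}$$
into the classes $U_k=\{r\in U:2^{k-1}B(0)\le B(r)<2^kB(0)\}$, $k\ge1$. Keep the classes with at least $4/\eta$ elements. If the $j$th class kept is $U_k$, put $n_j=|U_k|$ and $m_j=2^kB(0)$.

These numbers satisfy the hypotheses of Proposition 2. Also $N_j-1\le\max U_k$, so $B(r)<m_j$ for all $r<N_j$. Thus $B$ fails on the event in that proposition.

It remains to estimate $w$. The summands of $L$, padded with zeros to $n$ terms, are non-increasing and at most $k_0$. Hence
$$\sum_{r\in U}\frac1{nB(r)}\ge\frac{\lfloor\eta n\rfloor}nL\ge\eta L-k_0.$$
The sum $\sum_k|U_k|/(n2^kB(0))$ is at least half of the left side, and the discarded classes contribute at most $4k_0/\eta$ to it. Therefore
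$$w\ge\frac\eta2\Big(\frac{\eta L-k_0}2-\frac{4k_0}\eta\Big)\ge\frac{\eta^2L}4-3k_0.\tag{8}$$
In particular, some class is kept whenever the right side is positive.

a) Take $a=1$ and $\eta=1/12$, so that $L=K_{1/48}(B)$. We may assume $L>0$, and then $B(0)<1/48$. If $k_0\ge\min\{1,L/3456\}$, apply Proposition 1.a. Otherwise $B(0)>1/n$, and (8) gives $w\ge L/1152$. The last assertion of Proposition 2 then finishes the proof.

b) If $nB(0)\le\varepsilon$, apply Proposition 1.b. Otherwise put
$$a=\log(3/\varepsilon),\qquad\eta=\frac{\varepsilon}{3(2a+4)},\tag{9}$$
and let $B'=\max\{B,a/n\}$, so that $B\le B'\le(a/\varepsilon)B$. Since $C\le K(B)\le n/\varepsilon$, a large $C$ ensures that $a/n<\eta/4$. Then
$$K_{\eta/4}(B')\ge\frac\varepsilon aK_{\eta/4}(B)\ge\frac\varepsilon a\Big(C-\frac4\eta\Big).$$
Apply (8) to $B'$, for which $k_0\le1$. For $C$ large enough in terms of $\varepsilon$, we get $w\ge3/\varepsilon$. Proposition 2 now gives $F(B)\ge F(B')\ge1-\varepsilon$.

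All the sources used have coverage less than one. □

*Proof of Thm. 3. Upper bounds.* Choose $C\ge32$ so that the probability in Proposition 3 is at most $\delta/2$. Then $A_{\rm all}\le C\tau$.

Now let the source be reversible and $A\ge32$. Outside the event of Proposition 3, failure of $A(R+1)/n$ implies $R+1\le C\tau$. Apply Thm. 1 to the bound that equals $A(r+1)/n$ for $r+1\le C\tau$, and $\max\{1,A(r+1)/n\}$ otherwise. The total failure probability is at most
$$\delta/2+7(1+\log(C\tau))/A.$$
Hence $A_{\rm rev}=O(\log\tau)$.

*Lower bound for reversible sources.* Let $\varepsilon=(1-\delta)/2$, take $a,\eta$ from (9), and set
$$\nu=\lceil4/\eta\rceil,\quad J=\lfloor\tfrac12\log_2\tau\rfloor,\quad A=\frac{\varepsilon\eta J}{12},\quad n_j=\nu2^j,\quad m_j=\frac{2An_j}n.$$
For large $\tau\le n$, Proposition 2 applies with $w=3/\varepsilon$. On its event,
$$p(\mathcal X_D)=m_j>AN_j/n\ge A(R+1)/n,$$
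and this has probability at least $1-\varepsilon>\delta$.

We must check that this ladder mixes in time $\tau$. The mean time to descend from $j+1$ to $j$ is $\rho_j(m_{J+1}-m_j)$. So the mean time to reach the interval from any atom is at most $m_{J+1}W_J=O(\sqrt\tau\log\tau)$, where we used $W_J\le2n(1+w)$. On arrival, the position is uniform on the interval, independently of the arrival time. This law is within total variation $\eta$ of $\pi$, and further steps cannot increase the distance. A start at a point of the interval has the same future as a uniform start there. Thus
$$d(\tau)\le\eta+O(\log\tau/\sqrt\tau)\le1/4$$
for large $\tau$. It follows that $A_{\rm rev}\ge A=\Omega(\log\tau)$.

*Lower bound without reversibility.* Let $m=\lceil3n^2/(\varepsilon\tau)\rceil>n$. On the integers modulo $m$, jump to a uniform point with probability $2/\tau$, and otherwise add one. The uniform law is stationary, and $d(\tau)\le(1-2/\tau)^\tau<1/4$.

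Count time $1$ as a jump. At the first repetition $X_s=X_t$, one of $s,t$ is a jump time, since otherwise $X_{s-1}=X_{t-1}$. Given the jump times, any two inputs coincide with probability at most $1/m$. The expected number of jumps is at most $3n/\tau$, so
$$\Pr[R>0]\le\frac{3n^2}{\tau m}\le\varepsilon.$$
When $R=0$, the coverage is $n/m\ge\varepsilon\tau/(4n)$. Hence $A_{\rm all}\ge\varepsilon\tau/4$. □
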